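# MAXIMUM LIKELIHOOD AND STEIN'S PROBLEM UNDER AN ARBITRARY COMPACT GROUP

Claude

*Autonomous unpublished manuscript*

## Summary

Akaike's entropy maximizing estimator of a $p$-variate normal mean, with identity covariance, is extended from rotations to any compact group of orthogonal transformations. If the space of orbits has dimension $d$, its risk exceeds that of the best equivariant estimator by at most $Cp\{(d/p)\log(ep/d)\}^{1/3}$ at every mean, where $C$ is an absolute constant. For every estimator the supremum of this excess over $\mathbb R^p$ is at least $d$. Thus maximum likelihood attains an excess $o(p)$ uniformly over $\mathbb R^p$ whenever any method does, namely when $d=o(p)$.

## 1. Introduction

Stein [20] found that the observation $z$ is an inadmissible estimator of a normal mean $\xi$ in three or more dimensions, and James and Stein [13] showed how much is gained by shrinking it. Akaike [1] asked whether this gain can be obtained from the likelihood alone. He took the best rotation equivariant estimator for known $\|\xi\|$ and substituted the maximum likelihood estimate of $\|\xi\|$ based on $\|z\|$. After locating the result between two positive part estimators, he suggested that the procedure might grow into a self-contained method of inference.

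Both of his steps make sense for any compact group of symmetries, with the orbit of $\xi$ in place of $\|\xi\|$. The natural target is then the best equivariant estimator for the true orbit. This target has mostly been studied one group at a time. For rotations see Beran [2]. For permutations it leads to the compound decision problem of Robbins [18]; see Jiang and Zhang [14], Greenshtein and Ritov [11] and Weinstein [22]. For matrices it leads to shrinkage of singular values or eigenvalues, from Efron and Morris [6] to the asymptotic formulas of Gavish and Donoho [8], Bun, Allez, Bouchaud and Potters [4] and Pourkamali and Macris [17]. Wu, Weinstein and Blei [23] propose marginal maximum likelihood as a methodology for general symmetries. We know of no earlier risk bound for Akaike's procedure that applies to all compact groups, or of one showing that it reaches the target for large square matrices with an unrestricted mean.

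The difficulty is that the likelihood controls the value of a marginal density, while the estimator is determined by its gradient. The inequalities connecting the two in [14] and in Chen and Wu [5] concern low-dimensional observations. The identity of Verdú [21] holds in every dimension, but only after integration over the noise level.

In this paper we show that, for any compact group whose orbit space has dimension $d=o(p)$, a good likelihood implies a good estimate. Any invariant prior, however it is chosen from the orbit of the data, gives a nearly optimal estimator if its expected log likelihood falls short of that of the true orbit by $o(p)$ (Theorem 1). The bound is finite-sample and puts no condition on $\xi$. It follows that Akaike's procedure succeeds uniformly over $\mathbb R^p$ exactly when some procedure does (Theorem 2). This is not a consequence of counting hypotheses: for a suitable finite group the procedure fails on a set of only $p^7$ orbits, on which a Bayes rule succeeds (Theorem 3). For prediction under entropy loss we determine the minimax regret up to an additive term of order $d\log(ep/d)$ (Theorem 4).

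The idea is to compare densities with the volumes of orbits. Multiplied by this volume, an invariant density becomes a density in only $d$ dimensions, and so is nearly maximal at the observation if it fits well. Two well fitting densities with different logarithmic gradients would force the logarithm of the volume to have a corner. But along a line normal to an orbit the volume is bounded below by a polynomial with real zeros, and a logarithmic potential estimate rules the corner out. No classification of groups, special functions or random matrix asymptotics are used.

## 2. Orbits and their likelihood

Let $Z=\xi+W$ with $W\sim N(0,I_p)$, and let $G$ be a closed subgroup of $O(p)$. A *prior* will mean a $G$-invariant probability measure $\mu$ on $\mathbb R^p$. With $\phi_t$ the density of $N(0,tI)$, put
$$f_{\mu,t}=\mu*\phi_t,\qquad f_\mu=f_{\mu,1},\qquad s_\mu=\nabla\log f_\mu .$$
The posterior mean is $\delta_\mu(z)=z+s_\mu(z)$ and the posterior covariance is $C_\mu=I+\nabla s_\mu$. When $\mu$ is uniform on the orbit $G\theta$ we write $f_\theta$, $\delta_\theta$ and so on.

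If $g$ is Haar distributed on $G$ and independent of $Z$, then $(g\xi,gZ)$ is distributed as parameter and observation under the uniform prior on $G\xi$. Hence the expectation of an invariant function of $Z$ is its integral against $f_\xi$. Also the risk $\mathrm E\|\delta(Z)-\xi\|^2$ of an equivariant estimator equals its Bayes risk under this prior. The least such risk, $r(\xi)$, is therefore attained by $\delta_\xi$. The *regret* of an arbitrary estimator is its risk minus $r(\xi)$.

The function $\theta\mapsto f_\theta(z)$ is the likelihood based on the orbit of $z$. Let $\hat\theta$ maximize it over a closed invariant set $\Theta$, which is $\mathbb R^p$ unless stated otherwise. Ties are broken measurably as a function of the orbit. We call $\delta_{\hat\theta}(z)$ the *entropy maximizing estimator*. For $G=O(p)$ it is the estimator of [1].

Let $\mathfrak g$ be the Lie algebra of $G$. The tangent space of the orbit at $z$ is $V_z=\mathfrak gz$. Denote its orthogonal complement by $H_z$ and the projection onto $H_z$ by $P_z$. Let $m$ be the largest dimension of an orbit, and put
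$$d=p-m\ge1,\qquad \Lambda=d\{\log(p/d)+3\}.$$
Both $z$ and the gradient of any invariant function lie in $H_z$. Thus $\delta_\mu(z)\in H_z$, and
$$\|\delta_\mu(z)-\xi\|^2=\|P_z\xi-\xi\|^2+\|\delta_\mu(z)-P_z\xi\|^2. \tag{2.1}$$
In particular $r(\xi)\ge \mathrm E\|P_Z\xi-\xi\|^2$, so $P_Z\xi$ is an even more demanding target than $\delta_\xi$. For $O(p)$ it is the vector $\rho_{\rm opt}z$ of [1]. For matrices under left and right rotations it is the best replacement of the observed singular values, chosen with knowledge of $\xi$.

**Theorem 1.** *Let $G$ be any closed subgroup of $O(p)$ and let $\xi\in\mathbb R^p$. Let $\hat\mu$ be a prior chosen measurably as a function of the orbit of $Z$. Suppose that $D\ge0$ and*
$$\mathrm E\{\log f_\xi(Z)-\log f_{\hat\mu}(Z)\}\le D .$$
*Then, with $\Gamma=\Lambda+D$,*
$$\mathrm E\|\delta_{\hat\mu}(Z)-P_Z\xi\|^2\le 9p^{2/3}\Gamma^{1/3}+22\Gamma . \tag{2.2}$$
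*The regret of $\delta_{\hat\mu}$ obeys the same bound. For the entropy maximizing estimator one may take $D=0$ at every $\xi\in\Theta$.*

The theorem also covers maximum likelihood over any family of priors, correctly specified or not. There $D$ may be taken to be the infimum of the Kullback information $\int f_\xi\log(f_\xi/f_\mu)$ over the family. The proof occupies the next two sections.

## 3. Likelihood and volume

We use the principal orbit theorem and the slice theorem (Bredon [3], Chapters IV and VI). They provide an open invariant set of *principal* points, with complement of measure zero. It consists of all points whose stabilizer $G_z$ belongs to one particular conjugacy class. At such a point $\dim H_z=d$ and $G_z$ fixes $H_z$ pointwise. For principal $z$ let $\omega(z)$ be the $m$-dimensional volume of $Gz$, which is its cardinality if $m=0$.

For principal $z$ and $v\in H_z$ define an operator on $V_z$ by
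$$S_v(az)=(I-P_z)av,\qquad a\in\mathfrak g .$$
It is well defined because $G_z$ fixes $v$, and it is linear in $v$. It is symmetric because $\langle av,bz\rangle-\langle bv,az\rangle=\langle v,[b,a]z\rangle=0$. In fact $-S_v$ is the shape operator of the orbit. We need three geometric facts.

First, if $z+v$ is also principal, then
$$\omega(z+v)\ge\omega(z)\,|\det(I+S_v)| . \tag{3.1}$$
Indeed $G_z\subset G_{z+v}$, and these compact groups are conjugate, hence equal. So $gz\mapsto g(z+v)$ is an equivariant diffeomorphism of orbits with differential $az\mapsto a(z+v)$. Projecting onto $V_z$ turns this differential into $I+S_v$ and cannot increase volume.

Second, $z+tv$ is principal except at isolated values of $t$. The line is fixed by $G_z$, and it is normal to every orbit it meets, since $\langle v,a(z+tv)\rangle=0$. Fix $t_0$ and put $y=z+t_0v$. For $t\ne t_0$ close to $t_0$, the point $y$ is the unique point of $Gy$ nearest to $z+tv$. An element fixing $z+tv$ thus fixes $y$, and hence the whole line. Therefore $G_{z+tv}=G_z$.

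Third, put
$$\Omega_z=\{v\in H_z:\operatorname{dist}(z+v,Gz)=\|v\|\}.$$
This set contains $0$ and is convex, being defined by $\langle z+v,z-gz\rangle\ge0$ for all $g$. Taking $g=e^{ta}$ and differentiating twice shows that $I+S_v$ is non-negative definite for $v\in\Omega_z$. Almost every point of $\mathbb R^p$ has a unique nearest point on $Gz$. Integration in normal coordinates (Gray [10], Chapter 3) therefore gives, for invariant $F\ge0$,
$$\int F(x)\,dx=\omega(z)\int_{\Omega_z}F(z+v)\det(I+S_v)\,dv . \tag{3.2}$$

We can now bound all marginal densities at once. Put
$$\rho(x)=\operatorname{dist}(x,G\xi),\qquad \beta=\frac d{16p},\qquad \Lambda_0=\Lambda-\frac{3d}4,\qquad J=\int\frac{e^{-\beta\rho(x)^2}}{\omega(x)}\,dx .$$

**Lemma 1.** *We have $0<J<\infty$. For every prior $\mu$, every $0<t\le1$ and every principal $y$,*
$$f_{\mu,t}(y)\,\omega(y)\le t^{-d/2}J^{-1}\exp\{\Lambda_0+\beta\rho(y)^2\}. \tag{3.3}$$

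*Proof.* Let $\varepsilon=d/p$ and $\alpha=\varepsilon t^{1/2}/4$. The Cauchy–Schwarz inequality gives $\|x+\alpha v\|^2/\{t(1+\varepsilon)\}\le\|x\|^2/t+\beta\|v\|^2$. From it follows
$$f_{\mu,t(1+\varepsilon)}(y+\alpha v)\ge(1+\varepsilon)^{-p/2}e^{-\beta\|v\|^2/2}f_{\mu,t}(y),$$
the Euclidean case of the Harnack inequality of Li and Yau [16]. If $v\in\Omega_y$, then $\alpha v\in\Omega_y$ and $\det(I+S_{\alpha v})\ge(1-\alpha)^m$. Apply (3.2) to the probability density $f_{\mu,t(1+\varepsilon)}$ and keep only the part over $\alpha\Omega_y$. This gives
$$1\ge f_{\mu,t}(y)\,\omega(y)\,\alpha^d(1-\alpha)^m(1+\varepsilon)^{-p/2}\int_{\Omega_y}e^{-\beta\|v\|^2/2}dv .$$
By (3.2), (3.1) and $\operatorname{dist}(x,Gy)\le\rho(x)+\rho(y)$,
$$\int_{\Omega_y}e^{-\beta\|v\|^2/2}dv\ \ge\ \int\frac{e^{-\beta\operatorname{dist}(x,Gy)^2/2}}{\omega(x)}\,dx\ \ge\ e^{-\beta\rho(y)^2}J .$$
Thus $J$, which is clearly positive, is finite. Finally $(1-\alpha)^{-m}\le e^{d/3}$, $(1+\varepsilon)^{p/2}\le e^{d/2}$ and $\log4+1/3+1/2<9/4$. ∎

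For principal $z$ define
$$L_\mu(z)=\Lambda_0+2\beta\rho(z)^2-\log\{J\omega(z)f_\mu(z)\}.$$
By (3.3), for all priors $\mu,\mu'$ and all $u$ with $z+u$ principal,
$$\log\frac{f_{\mu'}(z+u)\,\omega(z+u)}{f_\mu(z)\,\omega(z)}\le L_\mu(z)+2\beta\|u\|^2 . \tag{3.4}$$
In particular $L_\mu\ge0$. Since $e^{-\beta\rho^2}/(J\omega)$ is a probability density and $\mathrm E\rho(Z)^2\le p$, Jensen's inequality gives
$$\mathrm EL_\xi(Z)\le\Lambda_0+3\beta p\le\Lambda . \tag{3.5}$$
Also $L_{\hat\mu}=L_\xi+\log(f_\xi/f_{\hat\mu})$. So the expectation in the hypothesis of Theorem 1 is well defined, and $\mathrm EL_{\hat\mu}(Z)\le\Gamma$.

## 4. Analysis of the estimator

Fix a principal $z$ and omit it from the notation. Let $\mathrm E_\mu$ denote the posterior expectation over the parameter $\theta$, and put
$$\eta_\mu=\mathrm E_\mu\|z-\theta\|^2-p=\|s_\mu\|^2+\operatorname{tr}C_\mu-p,\qquad T_\mu=\operatorname{tr}(P_zC_\mu)\ge0 .$$
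Differentiating $s_\mu(e^{ta}z)=e^{ta}s_\mu(z)$ gives $(C_\mu-I)az=as_\mu$. Thus $S_{s_\mu}$ is the compression of $C_\mu-I$ to $V_z$. Its eigenvalues are at least $-1$, and
$$\operatorname{tr}S_{s_\mu}=\eta_\mu+d-\|s_\mu\|^2-T_\mu . \tag{4.1}$$

We draw two consequences from (3.4). The first is
$$\eta_\mu\le2L_\mu+2(pL_\mu)^{1/2}. \tag{4.2}$$
For $x>0$, the function $f_{\mu,1+x}$ is the marginal density of the prior $\mu*N(0,xI)$. Hence (3.4) with $u=0$, and Jensen's inequality for the posterior, give
$$L_\mu\ge\log\frac{f_{\mu,1+x}(z)}{f_\mu(z)}\ge\frac{x(p+\eta_\mu)}{2(1+x)}-\frac p2\log(1+x).$$
As $(1+x)\log(1+x)\le x+x^2/2$, we get $\eta_\mu\le2L_\mu+2L_\mu/x+px/2$. Minimizing over $x$ proves (4.2).

The second is
$$\log|\det(I+S_u)|\le-\langle s_\mu,u\rangle+\|u\|^2+L_\mu\qquad\text{for all }u\in H_z . \tag{4.3}$$
Since $\log f_\mu(z)+\|z\|^2/2$ is convex in $z$,
$$\log f_\mu(z+u)\ge\log f_\mu(z)+\langle s_\mu,u\rangle-\|u\|^2/2 .$$
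When $z+u$ is principal, (4.3) follows by combining this with (3.1) and (3.4), because $2\beta\le1/2$. Such $u$ are dense in $H_z$ by the second fact of Section 3, and continuity of the determinant gives the rest. It is essential that (4.3) holds on all of $H_z$, including points beyond the zeros of the determinant.

Now compare two priors. Write $s=s_\xi$, $\hat s=s_{\hat\mu}$ and
$$R=\|\hat s-s\|^2+T_\xi,\qquad Q=\|s\|^2+\|\hat s\|^2,\qquad \eta=\eta_\xi+\eta_{\hat\mu},\qquad L=L_\xi+L_{\hat\mu}.$$
Let $\lambda_1,\dots,\lambda_{2m}\ge-1$ be the eigenvalues of $S_s$ and $S_{\hat s}$ together. By (4.1),
$$\sum\lambda_j\le\eta+2d-Q-T_\xi . \tag{4.4}$$
For $\tau>0$ apply (4.3) to the true orbit with $u=-\tau\hat s$, and to $\hat\mu$ with $u=-\tau s$. Adding the two inequalities gives
$$\sum\log|1-\tau\lambda_j|\le2\tau\langle s,\hat s\rangle+\tau^2Q+L .$$
Put $\chi(x)=\log|1-x|+x$ and add $\tau$ times (4.4). The result is
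$$\sum\chi(\tau\lambda_j)\le\tau(\eta+2d-R)+\tau^2Q+L\qquad\text{for all }\tau>0. \tag{4.5}$$

Individual eigenvalues may be large, so we cannot expand the left side in powers of $\tau$. We average over $\tau$ instead.

**Lemma 2.** *Let $k>0$ and $b=4/(k+2)^2$. There is a random variable $\tau>0$ with $\mathrm E\tau=b$ and $\mathrm E\tau^2\le b/k$ such that*
$$\mathrm E\chi(\tau\lambda)\ge-\frac bk\Big(2\lambda+\frac52\Big)\qquad\text{for all }\lambda\ge-1 .$$

*Proof.* Let $K=k+1$ and $\tau=1/X$, where $X$ has the semicircle law on $[1,K^2]$. Its centre is $c=(K^2+1)/2$ and its radius is $r=(K^2-1)/2$. The logarithmic potential $U(\lambda)=\mathrm E\log|X-\lambda|$ is classical (Saff and Totik [19]). It is continuously differentiable, it increases for $\lambda\ge K^2$, and
$$U'(\lambda)=\begin{cases}-2r^{-2}\big[c-\lambda-\{(c-\lambda)^2-r^2\}^{1/2}\big],&\lambda\le1,\\[2pt] 2r^{-2}(\lambda-c),&1\le\lambda\le K^2.\end{cases}$$
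Since $c^2-r^2=K^2$, we find $\mathrm E\tau=-U'(0)=b$ and $\mathrm E\tau^2=-U''(0)=b/K$. The minimum of $U'$ is $U'(1)=-2/r=-b(1+2/k)$. Hence for $\lambda\ge0$,
$$\mathrm E\chi(\tau\lambda)=U(\lambda)-U(0)+b\lambda\ge-2b\lambda/k .$$
For $-1\le\lambda\le0$ use $\chi(x)\ge-x^2/2$, valid for $x\le0$. It gives $\mathrm E\chi(\tau\lambda)\ge-b/(2k)$, which suffices. ∎

Average (4.5) over this $\tau$ and divide by $b$. We obtain
$$R\le\eta+2d+\frac1k\Big(2\sum\lambda_j+5m+Q\Big)+\frac Lb .$$
By (4.4) the expression in parentheses is at most $2\eta+5p$. Thus
$$R\le\Big(1+\frac2k\Big)\eta+2d+\frac{5p}k+\frac{(k+2)^2}4L\qquad\text{for all }k>0. \tag{4.6}$$

It remains to take expectations over $Z$. The estimator $\delta_{\hat\mu}$ is equivariant, so we may replace $(\xi,Z)$ by $(g\xi,gZ)$ as in Section 2. Given $gZ=z$, the vector $g\xi$ has mean $\delta_\xi(z)\in H_z$ and covariance $C_\xi(z)$. Consequently
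$$\mathrm E\|\delta_{\hat\mu}(Z)-P_Z\xi\|^2=\mathrm ER,\qquad \mathrm E\eta_\xi=\mathrm E\|W\|^2-p=0 .$$
By (3.5) and (4.2), $\mathrm EL\le2\Gamma$ and $\mathrm E\eta\le2\Gamma+2(p\Gamma)^{1/2}$. Put $x=(p/\Gamma)^{1/3}$ and $k=x+2$. Since $2d\le\Gamma$, (4.6) gives
$$\mathrm ER\le\big\{4+4x^{3/2}+1+5x^2+\tfrac12(x+4)^2\big\}\Gamma\le(9x^2+22)\Gamma ,$$
where we used $4x^{3/2}\le3x^2+1$ and $(x+4)^2\le2x^2+32$. This is (2.2). The regret bound follows from (2.1). For the entropy maximizing estimator $f_{\hat\theta}(Z)\ge f_\xi(Z)$, so $D=0$ is allowed. Theorem 1 is proved.

## 5. Limits of the method

**Theorem 2.** *For every closed subgroup of $O(p)$ and every estimator, the supremum of the regret over $\xi\in\mathbb R^p$ is at least $d$. Consequently, for any sequence of closed groups $G_n\subset O(p_n)$, the following are equivalent:*

*(a) $d_n/p_n\to0$;*

*(b) the entropy maximizing estimator has regret $o(p_n)$ uniformly over $\mathbb R^{p_n}$;*

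*(c) some estimator has regret at most $o(p_n)$ uniformly over $\mathbb R^{p_n}$.*

*Proof.* We use the normal priors of Section 5 of [1]. Let $\xi\sim N(0,A^2I)$ and let $\mathcal O=G\xi$. Given $\mathcal O$, the vector $\xi$ is uniform on $\mathcal O$. The average regret of any estimator is therefore at least
$$B(A)=\mathrm E\|\mathrm E(\xi\mid Z,\mathcal O)-\mathrm E(\xi\mid Z)\|^2 .$$
With $c=A^2/(1+A^2)$ we can write $Z=(1+A^2)^{1/2}U$ and $\xi=Ac^{1/2}(U+U'/A)$, where $U$ and $U'$ are independent standard normal vectors. Thus
$$B(A)=c\,\mathrm E\big\|\mathrm E\{U'\mid U,\,G(U+U'/A)\}\big\|^2 .$$

Condition on a principal value $U=u$. By the slice theorem there is a smooth invariant map $\psi:\mathbb R^p\to H_u$ of compact support with $\psi(u+v)=v$ for small $v\in H_u$. Its derivative at $u$ is $P_u$. The vector $F=A\psi(u+U'/A)$ is a function of the orbit $G(u+U'/A)$, and it tends to $P_uU'$ in mean square as $A\to\infty$. The mean square of the conditional expectation of $U'$ is at least $2\mathrm E\langle U',F\rangle-\mathrm E\|F\|^2$, which tends to $d$. Fatou's lemma gives
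$$\liminf_{A\to\infty}B(A)\ge d . \tag{5.1}$$
This proves the lower bound, and that (c) implies (a). Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). ∎

One might expect maximum likelihood to work simply because there are few distinguishable orbits. The next result shows that it need not.

**Theorem 3.** *There is $c>0$ such that, for all large $p$, there are a finite group $G\subset O(p)$ and a union $\Theta$ of at most $p^7$ orbits with the following properties. Some estimator has regret $O(p^{1/2}\log p)$ throughout $\Theta$. The entropy maximizing estimator for $\Theta$ has regret at least $cp$ at some point of $\Theta$.*

*Proof.* The first property holds for any $N=p^7$ orbits, repetitions allowed. Let $\pi$ be the average of their uniform distributions, let $\xi$ lie on one of them, and put $h=\log(Nf_\pi/f_\xi)\ge0$. The function $\eta_\mu f_\mu$ is the Laplacian of $f_\mu$. Integration by parts therefore shows that the regret of $\delta_\pi$ is
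$$\int\|\nabla h\|^2f_\xi=\int\eta_\pi f_\xi+\int h\,\eta_\xi f_\xi .$$
Under $\mu$, the variable $\eta_\mu$ is a conditional expectation of $\|W\|^2-p$. Hence $\int\eta_\xi^2f_\xi\le2p$ and $\int\exp(p^{-1/2}\eta_\pi)f_\pi=O(1)$. As $f_\xi\le Nf_\pi$, Jensen's inequality bounds the first term by $p^{1/2}\{\log N+O(1)\}$. As $\mathrm P(h>\log N+x)\le e^{-x}$, the Cauchy–Schwarz inequality bounds the second by $(2p)^{1/2}(\log N+2)$.

For the second property we use random cosets of a random linear code near capacity, a standard ensemble of coding theory (Gallager [7]). The group $\{\pm1\}^p$ acts on $\mathbb R^p$ by changes of sign. Let $\gamma:\mathbb F_2^n\to\{\pm1\}^p$ be a uniformly random homomorphism, with image $G$, and put $M=2^n$. Let $x_1,\dots,x_N$ be uniform on $\{\pm1\}^p$, independent of each other and of $\gamma$. Let $\Theta$ be the union of their orbits, and take $\xi=x_1$.

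Any three of the points $x_k\gamma(a)$ with distinct indices $(k,a)$ are independent and uniform. Call an index other than $(1,0)$ *false*. Given $(\xi,Z)$, the false points are uniform and pairwise independent. Put
$$\iota(x)=\sum_i(x^{(i)}Z_i-\log\cosh Z_i),\qquad w(x)=e^{\iota(x)}/M ,$$
where $x^{(i)}$ is the $i$th coordinate. The likelihood of the $k$th orbit is proportional to its total weight $\sum_aw(x_k\gamma(a))$. Let $\mathrm P^*$ be the posterior distribution for the uniform prior on the whole cube. It is a product measure with density $e^\iota$ relative to the uniform one. For a false point $X$ and any set $\mathcal A$,
$$\mathrm P(X\in\mathcal A\mid\xi,Z)=M^{-1}\,\mathrm E^*(w^{-1};\mathcal A). \tag{5.2}$$

Both $\iota(\xi)$ and $\mathrm E^*\iota$ are sums of $p$ independent identically distributed terms of finite variance, with a common mean $I_0>0$. Choose a constant $K$ so that, with probability at least $0.9$, both are within $Kp^{1/2}/2$ of $pI_0$. Choose $n$ so that $\log M=pI_0+Kp^{1/2}+O(1)$. On this event $w(\xi)\le1$ for large $p$.

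By the law of large numbers we may also assume, at a cost $o(1)$ in probability, that the $\mathrm P^*$-variance of $\iota$ is of exact order $p$ and that the third absolute central moments of its terms sum to $O(p)$. The Berry–Esseen theorem then gives a constant $K'$ with
$$\mathrm P^*(p^6<w\le K'p^6)\ge p^{-1/2}.$$
Let $\kappa=\mathrm E(\xi^{(1)}-\tanh Z_1)^2>0$. At a further cost $o(1)$, the following four statements hold.

1. Some false point has weight above $p^6$. By (5.2) the conditional mean number of these is at least $p^{1/2}/(2K')$, and its variance is at most its mean.
2. No $k$ has two false points of weight above $p^4$. By (5.2) the probability of failure is at most $Np^{-8}$.
3. For every $k$, the false weights not exceeding $p^4$ sum to at most $1+p^{23/4}$. Each such sum has conditional mean at most $1$ and variance at most $p^4$, so the probability of failure is at most $Np^{-15/2}$.
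4. Every false point $x$ of weight above $p^4$ has $\|x-\xi\|^2>1.9\kappa p$. By (5.2) the probability of failure is at most $Np^{-4}\,\mathrm E\mathrm P^*(\|x-\xi\|^2\le1.9\kappa p)$. This is exponentially small, since under $\mathrm E\mathrm P^*$ the squared distance is a sum of $p$ independent bounded terms of mean $2\kappa$.

The selected orbit has total weight above $p^6$. All but a fraction $O(p^{-1/4})$ of this weight is carried by one false point, to which statement 4 applies. The estimate is within $o(p^{1/2})$ of that point. Its loss thus exceeds $1.8\kappa p$ with probability at least $0.9-o(1)$. For some fixed $\gamma,x_1,\dots,x_N$ its risk at $x_1$ is therefore at least $1.5\kappa p$. The equivariant estimator $(\tanh Z_i)$ has risk $\kappa p$, so the regret is at least $\kappa p/2$. ∎

## 6. Prediction and entropy

In [1] the purpose of estimation is the prediction of future observations. For this problem Lemma 1 gives a nearly exact answer. Let $Y\sim N(\xi,\sigma^2I)$ be independent of $Z$, and put
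$$f_\theta(z,y)=\int_G\phi_1(z-g\theta)\,\phi_{\sigma^2}(y-g\theta)\,dg .$$
By the argument of Section 2, the best equivariant predictive density under Kullback information is $q_\xi(y|z)=f_\xi(z,y)/f_\xi(z)$. The regret of a predictive density $q$ is $\mathrm E\log\{q_\xi(Y|Z)/q(Y|Z)\}$. Following the general construction of Lejeune and Faulkenberry [15], define
$$\hat q(y|z)=\frac{\max_\theta f_\theta(z,y)}{n(z)},\qquad n(z)=\int\max_\theta f_\theta(z,y)\,dy .$$

**Theorem 4.** *For every closed subgroup of $O(p)$, every $\sigma>0$ and every $\xi$, the regret of $\hat q$ is at most*
$$\frac d2\log(1+\sigma^{-2})+\Lambda .$$
*For every predictive density, the supremum of the regret over $\mathbb R^p$ is at least $(d/2)\log(1+\sigma^{-2})$.*

*Proof.* Let $t=\sigma^2/(1+\sigma^2)$ and $\bar f=\max_\theta f_{\theta,t}$. We have
$$f_\theta(z,y)=f_{\theta,t}\big(tz+(1-t)y\big)\,\phi_{1+\sigma^2}(y-z),$$
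and hence $n=\bar f*\phi_{1-t}$. By Jensen's inequality the regret is at most
$$\mathrm E\log\frac{n(Z)}{f_\xi(Z)}\le4\beta p+\log\int ne^{-4\beta\rho^2}.$$
From $\rho(u)^2\le2\rho(u+x)^2+2\|x\|^2$ and (3.3),
$$\int ne^{-4\beta\rho^2}\le\mathrm Ee^{4\beta\|W\|^2}\int\bar fe^{-2\beta\rho^2}\le(1-8\beta)^{-p/2}\,t^{-d/2}e^{\Lambda_0}.$$
Since $4\beta p=d/4$ and $(1-8\beta)^{-p/2}\le e^{d/2}$, the upper bound follows.

For the lower bound take $\xi\sim N(0,A^2I)$ and put $Z_r=\xi+r^{1/2}W$. The average regret is at least the conditional mutual information $I(\mathcal O;Y\mid Z)$, which by sufficiency equals $I(\mathcal O;Z_t)-I(\mathcal O;Z_1)$. We use the identity
$$\frac{d}{dr}I(\xi;Z_r)=-\frac1{2r^2}\,\mathrm E\|\xi-\mathrm E(\xi\mid Z_r)\|^2,$$
valid for any distribution of $\xi$ with finite variance (Guo, Shamai and Verdú [12]; compare George, Liang and Xu [9]). Apply it with and without conditioning on $\mathcal O$, and subtract. This gives
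$$I(\mathcal O;Y\mid Z)=\frac12\int_t^1B(Ar^{-1/2})\,\frac{dr}r .$$
Now let $A\to\infty$ and use (5.1) and Fatou's lemma. ∎

## 7. Discussions

Theorem 2 reduces the question whether a symmetry can be fully exploited, uniformly in the mean, to a count of invariants. Table 1 gives some cases. The fourth and fifth rows combine several data matrices with a common basis, and are not problems of shrinking a single spectrum. For the last two, no estimator reaches the equivariant target uniformly.

**Table 1.** Conditions for regret $o(p)$ uniformly over $\mathbb R^p$

| Mean | Group | $d$ | Condition |
|---|---|---|---|
| vector | $O(p)$ | $1$ | $p\to\infty$ |
| $n\times k$ matrix | $O(n)\times O(k)$ | $\min(n,k)$ | $\max(n,k)\to\infty$ |
| $n\times k$ matrix, $k\le n$ | $O(n)$ | $k(k+1)/2$ | $k=o(n)$ |
| symmetric $n\times n$ matrix and $k\ge1$ vectors | $O(n)$ | $n(k+1)$ | $k=o(n)$ |
| two $n\times k$ matrices with common rows, $k\ge n$ | $O(n)\times O(k)^2$ | $n(n+3)/2$ | $n=o(k)$ |
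| $n\times n$ matrix, under conjugation | $O(n)$ | $n(n+1)/2$ | never |
| $n\times n\times n$ array | $O(n)^3$ | at least $n^3-3n(n-1)/2$ | never |

The inequality which Akaike obtained from Bessel functions also has a general form. For $\Theta=\mathbb R^p$,
$$\dim G\hat\theta\le\|z\|^2-\|\hat\theta\|^2\le p .$$
To see this, note that $f_\theta(z)=f_z(\theta)$. At the maximum $\hat\theta$ the gradient of $\log f_z$ vanishes. Its Hessian has eigenvalues in $[-1,0]$, annihilates the tangent space of $G\hat\theta$, and has trace $\|z\|^2-\|\hat\theta\|^2-p$. Thus the constant $p-1$ in [1] is the dimension of the sphere.

Some limitations remain. For estimation there is a gap between the lower bound $d$ and the upper bound of order $p^{2/3}\Lambda^{1/3}$, and we do not claim that the exponent or the constants are sharp. The necessity of $d=o(p)$ concerns the whole parameter space. On bounded sets of means a finite group may still be useful, as permutations are in [14], and our bound is uninformative there. The covariance is assumed known, and the computation of $\hat\theta$ has not been considered. Within these limits, the two steps of Akaike's construction suffice for every compact symmetry for which uniform success is possible.
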